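# A structured trust region algorithm for convex problems in which each element is evaluated at its own rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization, over a compact convex set, of a known convex, monotone and Lipschitz combination of $p$ convex element functions that are available only through evaluations. We describe an algorithm in which every element manages its own trust region and no common acceptance test is needed. Given tolerances $\epsilon_i$, it returns a point whose error is at most their weighted sum. An element with Lipschitz $q$-th derivative is evaluated, with its derivatives up to order $q$, $O(\epsilon_i^{-2/(3q+1)})$ times. A nonsmooth Lipschitz element is evaluated $O(\epsilon_i^{-2})$ times, or $O(d^3\log^2(1/\epsilon_i))$ times if it has $d$ internal variables. These bounds do not depend on $p$, on the other elements or on the coupling. The first two are optimal for deterministic methods in high dimension, even for uncoupled elements. We assume that the problem constants are known and that subproblems requiring no evaluation are solved exactly.

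**Keywords:** Trust region methods, partial separability, convex optimization, evaluation complexity.

## 1 Introduction

Large optimization problems are usually assembled from many element functions [11], some much better behaved than others. Conn, Gould and Toint [6] proposed giving each element its own trust region, so that a few difficult elements need not slow down the rest. They proved global convergence and left open whether the idea improves efficiency. They also raised two extensions: nonlinear combinations of elements, and separate trust regions for the constraints.

We study the strongest form of the efficiency question for convex problems. Each element has a worst-case evaluation complexity when it is minimized alone. *Can a coupled problem be solved while every element is evaluated no more often than that, whatever the number and nature of the others?*

Partial answers come from three directions.

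- **Sliding methods** separate the evaluation counts of the terms of a sum by nesting one method inside another. They cover a smooth and a nonsmooth term [17], and two smooth terms [18]. Up to logarithms and under further convexity assumptions, they cover two terms with different oracles [13] or different orders of smoothness [14]. Recursion handles several first-order terms [15], with a constant that grows with their number.
- **Methods for nonlinear compositions** and functional constraints evaluate all functions together. The optimal first-order rate is obtained in [23]. For order $q$, the exponent in [8] is $1/(q+1)$, while the optimal exponent for a single function is $2/(3q+1)$ [1, 4, 16, 20].
- **Cutting plane methods** exploit small element dimensions $d_i$. Dong, Jiang, Lee, Padmanabhan and Ye [9] minimize a sum with $O(m\log(m/\epsilon))$ evaluations in total, where $m=\sum_i d_i$; see also [10].

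We answer the question positively for elements of any order of Hölder smoothness, for any $p$, and for any convex, monotone and Lipschitz coupling. Each element attains the best known rate for a single function, with no logarithmic factor and no dependence on $p$. To our knowledge this is new even for sums. Elements with few variables may be included in the same problem, and each is then evaluated polylogarithmically often. That last bound has a worse dependence on $d_i$ than [9], but it holds for each element separately and in the presence of elements of the other kinds.

The method replaces the usual comparison of achieved and predicted reduction by an account that each element keeps for itself. An element earns credit when the subproblem presses against the boundary of its trust region, and uses that credit to relax its own tolerance. The other elements therefore cannot force it to be evaluated too often.

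Adding local energy inequalities is the classical passivity argument, used for algorithm design in [2]. We also borrow the contracted objective of [7], the shortened acceleration step of [4], and the exponential measures behind the entropic barrier [3], which also appear in [9].

Section 2 states the problem and the algorithm. Sections 3 and 4 give two rules for managing an elemental trust region. Section 5 contains the complexity theorem and the lower bound, Section 6 some extensions, and Section 7 our conclusions.

## 2 Structured trust regions for convex problems

### 2.1 The problem

We wish to solve

$$F_*=\min_{x\in X}F(x),\qquad F(x)=\Phi\bigl(x,f_1(U_1x),\dots,f_p(U_px)\bigr),\tag{2.1}$$

where $X$, $\Phi$ and the affine maps $U_i:\mathbf R^n\to\mathbf R^{d_i}$ are known. Norms are Euclidean unless marked otherwise, and $[a]_+=\max\{a,0\}$.

**AS.1** $X$ is nonempty, compact and convex, and $\|U_ix\|\le R_i$ on $X$.

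**AS.2** $\Phi$ is continuous and convex on $X\times\mathbf R^p$. As a function of $v_i$, $\Phi(x,v)$ is nondecreasing and Lipschitz with constant $\omega_i>0$.

**AS.3** Each $f_i:\mathbf R^{d_i}\to\mathbf R$ is convex, and $G_i$-Lipschitz on the ball $\|y\|\le2R_i$. An *evaluation* of $f_i$ returns its value and a subgradient at a chosen point.

The choice $\Phi(x,v)=\sum_iv_i$ gives the partially separable problem of [6] with convex elements. The choice $\Phi(x,v)=\max_iv_i$ gives a minimax problem. Elements may be evaluated separately and at different points.

### 2.2 The element models

We call an element *modelled* if it also satisfies the following assumption.

**AS.4** There are $\beta_i\ge1$ and $L_i>0$ such that an evaluation at $u$ also returns a convex, continuously differentiable function $M_u$ with $M_u(u)=f_i(u)$ and

$$\|\nabla M_u(y)-g\|\le L_i\|y-u\|^{\beta_i-1}\qquad\bigl(g\in\partial f_i(y),\ \ \|u\|,\|y\|\le2R_i\bigr).\tag{2.2}$$

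Here $0^0=1$. All constants in AS.1–AS.4 are assumed to be known and positive.

The standard examples are as follows. Let $\mathcal C(1,H)$ be the class of $H$-Lipschitz convex functions. For $\beta=q+\nu$, with $q\ge1$ an integer and $\nu\in(0,1]$, let $\mathcal C(\beta,H)$ be the class of convex functions whose $q$-th derivative is $\nu$-Hölder with constant $H$. An evaluation then returns the derivatives up to order $q$.

These classes satisfy AS.4 with $L_i=2H$. For $\beta=1$ we use the affine model, and for $q\le2$ the Taylor polynomial. For $q\ge3$ we add $(H/\beta)\|y-u\|^\beta$ to the Taylor polynomial, as in [22]. The sum is convex because the polynomial's Hessian is at least $-H\|y-u\|^{\beta-2}I$ and that of the added term is at least $H\|y-u\|^{\beta-2}I$. For a modelled element, a valid $G_i$ can be computed from $M_0$ and (2.2).

Replacing $f_i$ by $\omega_if_i$, **we assume until Section 5 that all $\omega_i=1$.**

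### 2.3 The trust regions and the overall model

Each element has a variable $z_i=(y_i,v_i)\in\mathbf R^{d_i+1}$, consisting of an argument and an estimate of the value there. Its *trust region* $B_i$ is a nonempty closed convex set of such pairs, on which $\|y_i\|\le2R_i$. It will be either compact or the epigraph of a continuous function over a ball.

The overall model is

$$\Psi(z)=\min_{x\in X}\Phi\Bigl(x,\ \bigl(v_i+G_i\|y_i-U_ix\|\bigr)_{i=1}^p\Bigr).\tag{2.3}$$

This function is finite and convex. It is nondecreasing and $1$-Lipschitz in $v_i$, and $G_i$-Lipschitz in $y_i$. It therefore has a minimizer $z$ on $B_1\times\dots\times B_p$, with multipliers $\xi_i=(\lambda_i,-\theta_i)$ satisfying

$$-\xi\in\partial\Psi(z),\qquad\langle\xi_i,z_i\rangle=\max_{z'\in B_i}\langle\xi_i,z'\rangle,\qquad0\le\theta_i\le1,\qquad\|\lambda_i\|\le G_i.\tag{2.4}$$

### 2.4 The algorithm

The output is a weighted average of subproblem solutions. We view the weights as lengths of time in $[0,1]$. A period during which an element's trust region stays fixed is an *epoch* of that element. Consecutive epochs are grouped in *stages*, each run with a tolerance $\eta$.

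Set $V_i=L_iR_i^{\beta_i}$ for a modelled element. For any other element, set $V_i=G_iR_i$ and $M_0\equiv f_i(0)$. In both cases

$$|M_0(y)-f_i(y)|\le V_i\qquad(\|y\|\le R_i).\tag{2.5}$$

A stage with $\eta\ge2V_i$ is *terminal*: it keeps the region $\{(y,v):\|y\|\le R_i,\ v\ge M_0(y)\}$ until the end. Any other stage follows the rule of Section 3 if the element is modelled, and that of Section 4 if not. The rule specifies the regions, the end of each epoch and the completion of the stage.

**Algorithm**

**step 0: initialization.** Tolerances $\epsilon_i>0$ are given. Evaluate each $f_i$ at the origin and start a stage for it with $\eta=\epsilon_i$. Set $t_0=0$ and $k=0$.

**step 1: subproblem.** Minimize $\Psi$ on $B_1\times\dots\times B_p$. Let $z^k,\xi^k$ satisfy (2.4), and let $x^k$ attain the minimum in (2.3) at $z^k$.

**step 2: determination of the weight.** Put $z(t)=z^k$ and $\xi(t)=\xi^k$ from time $t_k$ on. Let $t_{k+1}$ be the first time at which some epoch ends, or $1$ if that is earlier. If $t_{k+1}=1$, stop and return

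$$\bar x=\sum_{j=0}^k(t_{j+1}-t_j)\,x^j.$$

**step 3: update of the trust regions.** Each element whose epoch has ended computes a new region. Whenever an element completes a stage, it starts a new one with $\eta$ doubled. Increment $k$ and go to step 1.

**End of Algorithm**

Steps 1 and 2 involve no evaluation. An element's rule sees only its own $z_i(t)$ and $\xi_i(t)$, so it does not refer to the other elements or to their number.

### 2.5 The balance of an element

Fix a solution $x_*$ and write $y_i^*=U_ix_*$ and $z_i^*=(y_i^*,f_i(y_i^*))$. For a time interval $I$, let $(\bar y_I,\bar v_I)$ be the average of $z_i(t)$ over $I$. The *balance* of element $i$ on $I$ is

$$b_i(I)=\int_I\langle\xi_i(t),z_i(t)-z_i^*\rangle\,dt-|I|\,\bigl[f_i(\bar y_I)-\bar v_I\bigr]_+,\tag{2.6}$$

with $b_i(I)=0$ if $|I|=0$. Since $(y,v)\mapsto[f_i(y)-v]_+$ is convex, adjacent intervals satisfy

$$b_i(I\cup I')\ge b_i(I)+b_i(I').\tag{2.7}$$

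The next lemma is the only place where different elements meet.

**Lemma 1** *Assume AS.1–AS.3. If the algorithm stops, then*

$$F(\bar x)-F_*\le-\sum_{i=1}^pb_i([0,1]).$$

**Proof.** Let $(\bar y_i,\bar v_i)$ be the average of $z_i$ over $[0,1]$. By AS.3,

$$f_i(U_i\bar x)\le\bar v_i+G_i\|\bar y_i-U_i\bar x\|+[f_i(\bar y_i)-\bar v_i]_+.$$

The function minimized in (2.3) is jointly convex in $(x,z)$. Hence AS.2 gives

$$F(\bar x)\le\int_0^1\Psi(z(t))\,dt+\sum_i[f_i(\bar y_i)-\bar v_i]_+.$$

By (2.4), $\Psi(z(t))\le\Psi(z^*)-\sum_i\langle\xi_i(t),z_i(t)-z_i^*\rangle$. Finally $\Psi(z^*)\le F_*$, as is seen by taking $x=x_*$ in (2.3). □

We call a stage with tolerance $\eta$ *admissible* if its balance is at least $-\eta$, and at least $2\eta$ if the stage is completed.

A terminal stage is admissible. Indeed, its region contains $(y_i^*,M_0(y_i^*))$, so the integrand in (2.6) is at least $-V_i$ by (2.4) and (2.5). The subtracted term is at most $V_i$, and the stage is never completed.

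**Lemma 2** *Assume AS.1–AS.3, that the algorithm stops, and that all stages are admissible. Let $\epsilon=\sum_i\epsilon_i$. Then $F(\bar x)-F_*\le\epsilon$, and element $i$ completes at most $1+\log_2(\epsilon/\epsilon_i)$ stages.*

**Proof.** If element $i$ completes $S_i$ stages, then (2.7) gives

$$b_i([0,1])\ge\sum_{s=0}^{S_i-1}2\cdot2^s\epsilon_i-2^{S_i}\epsilon_i=(2^{S_i}-2)\epsilon_i\ge-\epsilon_i.$$

Lemma 1 yields the error bound. Since $F(\bar x)\ge F_*$, it also yields $\sum_i2^{S_i}\epsilon_i\le2\epsilon$. □

It remains to construct admissible stages that use few evaluations. We do so for arbitrary inputs satisfying (2.4), and drop the index $i$ in the next two sections.

## 3 Trust regions for modelled elements

### 3.1 The rule

For a stage with tolerance $\eta<2LR^\beta$, define

$$\gamma=\frac2{3\beta-2},\qquad N=\left\lceil\left(\frac{20\beta^\beta LR^\beta}{\eta}\right)^{\gamma}\right\rceil,\qquad\Delta=\frac R{\sqrt N},\qquad w=\frac\eta{R^2},\tag{3.1}$$

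and let $A_j=(j/N)^\beta$ for $j=0,\dots,N$. The element keeps a centre $c$, initially $0$. We denote by $A$ the time elapsed in the stage and by $\bar y$ the average of $y(t)$ over that time.

**Starting an epoch.** Let $j$ satisfy $A_{j-1}\le A<A_j$, and put $\tau=1-A_{j-1}/A_j$. Evaluate $f$ at $\bar y$ and at $u=(1-\tau)\bar y+\tau c$. Define

$$h(y)=\frac{f((1-\tau)\bar y+\tau y)-(1-\tau)f(\bar y)}{\tau},\qquad m(y)=\frac{M_u((1-\tau)\bar y+\tau y)-(1-\tau)f(\bar y)}{\tau}.\tag{3.2}$$

When $j=1$ we have $\tau=1$, and $\bar y$ is not needed. The trust region is

$$B=\{(y,v):\ \|y-c\|\le\Delta,\ v\ge m(y)\}.$$

**During the epoch.** Let $\Lambda$ and $\Theta$ be the integrals of $\lambda(t)$ and $\theta(t)$ since the epoch began. Let $\hat y$ minimize $\Theta m(y)-\langle\Lambda,y\rangle$ subject to $\|y-c\|\le\Delta$, and put

$$r=\Lambda-\Theta\nabla m(\hat y).$$

The vector $r$ is an outer normal to the ball at $\hat y$, so that

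$$\langle r,\hat y-c\rangle=\Delta\|r\|.\tag{3.3}$$

The gradient of a differentiable convex function is constant on its set of minimizers over a convex set. Thus $r$ does not depend on the choice of $\hat y$. By compactness of the ball it is a continuous function of time, and it starts at zero.

The epoch ends as soon as $\|r\|=w\Delta$ or the stage time reaches $A_j$. We call it *forced* if $\|r\|=w\Delta$ at its end.

**Ending the epoch.** Evaluate $f$ at $(1-\tau)\bar y+\tau\hat y$, with $\bar y$ as in (3.2). The subgradient $g$ obtained belongs to $\partial h(\hat y)$. Put

$$s=\Lambda-\Theta g,$$

and replace $c$ by the projection $c^+$ of $c+s/w$ onto the ball $\|y\|\le R$.

The stage is completed after $11N$ forced epochs. All points used have norm at most $R+\Delta\le2R$.

### 3.2 Analysis

We first consider a single epoch. It may be cut short by the end of the algorithm, in which case $g$, $s$ and $c^+$ are defined as above for the analysis only.

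**Lemma 3** *Assume AS.1–AS.4. Consider an epoch of length $a$, let $\bar y^+$ be the stage average at its end, and put $e=L(\tau\Delta)^{\beta-1}$. Then*

$$(A+a)f(\bar y^+)-Af(\bar y)\le\int v\,dt+ae\Delta\tag{3.4}$$

*and*

$$\int\langle\xi,z-z^*\rangle\,dt-ae\Delta\ \ge\ \frac w2\Bigl(\|c^+-y^*\|^2-\|c-y^*\|^2\Bigr)+\frac{\chi\,\eta}{4N}.\tag{3.5}$$

*Here the integrals are over the epoch, $\chi=1$ if the epoch is forced, and $\chi=-1$ otherwise.*

**Proof.** The function $h$ is convex, and $h\le f$ by convexity of $f$. Also $m(c)=h(c)$. Hence (2.2) gives, for $\|y-c\|\le\Delta$ and $g'\in\partial h(y)$,

$$\|\nabla m(y)-g'\|\le e,\qquad|m(y)-h(y)|\le e\Delta.\tag{3.6}$$

We have $a\le\tau A_j$, and $\tau\le\beta/j$ by Bernoulli's inequality. Therefore (3.1) implies that

$$ae\Delta\le A_j\tau^\beta L\Delta^\beta\le\frac{\beta^\beta LR^\beta}{N^{3\beta/2}}\le\frac\eta{20N}=\frac{w\Delta^2}{20}.\tag{3.7}$$

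We now prove (3.4). Let $y'$ be the average of $y(t)$ over the epoch. Convexity of $h$, (3.6) and $v\ge m(y)$ show that

$$a\,h(y')\le\int v\,dt+ae\Delta.\tag{3.8}$$

If $A=0$, then $h=f$ and this is (3.4). Otherwise put $\tau'=a/(A+a)$. Then $\tau'\le\tau$ and $\bar y^+=(1-\tau')\bar y+\tau'y'$, so

$$f(\bar y^+)\le f(\bar y)+\frac{\tau'}\tau\Bigl(f((1-\tau)\bar y+\tau y')-f(\bar y)\Bigr)=(1-\tau')f(\bar y)+\tau'h(y').$$

Multiplying by $A+a$ and using (3.8) gives (3.4).

To prove (3.5), note that $(\hat y,m(\hat y))\in B$. By (2.4),

$$\int\langle\xi,z-z^*\rangle\,dt\ge\langle\Lambda,\hat y-y^*\rangle+\Theta\bigl(f(y^*)-m(\hat y)\bigr).$$

Moreover $f(y^*)\ge h(y^*)\ge m(\hat y)-e\Delta+\langle g,y^*-\hat y\rangle$ and $0\le\Theta\le a$. Hence

$$\int\langle\xi,z-z^*\rangle\,dt\ge\langle s,\hat y-c\rangle+\langle s,c-y^*\rangle-ae\Delta.\tag{3.9}$$

By (3.6), $\|s-r\|\le ae$. Together with (3.3), this gives

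$$\langle s,\hat y-c\rangle\ge\Delta\|r\|-ae\Delta.\tag{3.10}$$

Since $\|y^*\|\le R$, we have $\|c^+-y^*\|\le\|c+s/w-y^*\|$, and so

$$\langle s,c-y^*\rangle\ge\frac w2\Bigl(\|c^+-y^*\|^2-\|c-y^*\|^2\Bigr)-\frac{(\|r\|+ae)^2}{2w}.\tag{3.11}$$

Write $\|r\|=\rho w\Delta$ with $\rho\in[0,1]$. By (3.7) and (3.9)–(3.11), the left side of (3.5) minus the first term on its right is at least

$$w\Delta^2\left[\rho-\frac3{20}-\frac12\Bigl(\rho+\frac1{20}\Bigr)^2\right].$$

The bracket is concave in $\rho$. It exceeds $-1/4$ at $\rho=0$ and exceeds $1/4$ at $\rho=1$. Since $w\Delta^2=\eta/N$, (3.5) follows. □

**Lemma 4** *Assume AS.1–AS.4. A stage following the rule of Section 3.1 is admissible and uses at most $36N$ evaluations.*

**Proof.** An unforced epoch ends at one of the times $A_j$ or at the end of the algorithm. There is thus at most one for each $j$. The stage has at most $12N$ epochs, each using at most three evaluations.

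Summing (3.4) shows that the subtracted term in (2.6) is at most the sum of $ae\Delta$ over the epochs. If $P$ epochs are forced, summing (3.5) then shows that the balance is at least

$$-\frac w2\|y^*\|^2+\frac{(P-N)\eta}{4N}\ \ge\ -\frac{3\eta}4+\frac{P\eta}{4N}.$$

This is always at least $-\eta$, and equals $2\eta$ when $P=11N$. □

## 4 Trust regions for elements with few variables

This rule uses only AS.3. We need three facts about a real random variable $W$ with a log-concave density, mean zero and variance one [19, Section 5]:

- $\Pr(W\ge0)\ge1/\mathrm e$;
- its density is at most $1$;
- $\Pr(|W|>t)\le\mathrm e^{1-t}$ for all $t\ge0$.

The first two give

$$\Pr(W>1/8)\ge1/\mathrm e-1/8>0.24.\tag{4.1}$$

The third gives $\mathbf E|W|^k\le\mathrm e\,k!$. Expanding the exponential, we obtain

$$\mathbf E\,\mathrm e^{\sigma W}\le1+\frac{\sigma^2}2+\frac{\mathrm e\,\sigma^3}{1-\sigma}\le\mathrm e^{\sigma^2}\qquad(0\le\sigma\le1/8).\tag{4.2}$$

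Recall also that linear images of log-concave distributions are log-concave.

### 4.1 The rule

For a stage with tolerance $\eta<2GR$, put

$$D=d+1,\qquad\ell=\log\frac{24GR}\eta,\qquad w=\frac\eta{2D\ell},\qquad\kappa=\frac1{8\sqrt D}.$$

The element keeps a vector $\Xi\in\mathbf R^D$, initially zero, and a convex body $K$, initially

$$K_0=\{y:\|y\|\le R\}\times[f(0)-GR,\ f(0)+3GR].$$

**Starting an epoch.** Let $c$ and $\Sigma$ be the mean and covariance of the probability measure on $K$ with density proportional to $\exp(\langle\Xi,z\rangle/w)$. Form the $2D$ test points

$$c\pm\tfrac18\Sigma^{1/2}e_j\qquad(j=1,\dots,D),$$

where the $e_j$ are the coordinate vectors. For each test point $(y,v)$, evaluate $f$ at $y$.

If some test point has $f(y)>v$, with subgradient $g$, make a *cut*: intersect $K$ with

$$\{(y',v'):\ v'\ge f(y)+\langle g,y'-y\rangle\}$$

and repeat the test with the new measure. Otherwise take $B$ to be the convex hull of the test points.

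**Ending the epoch.** Let $\zeta$ be the integral of $\xi(t)$ since the epoch began. The epoch ends when $\|\Sigma^{1/2}\zeta\|=\kappa w/2$. Then $\Xi$ is replaced by $\Xi+\zeta$.

The stage is completed when the number $P$ of cuts and ended epochs reaches $\lceil1536D^2\ell\rceil$.

### 4.2 Analysis

**Lemma 5** *Assume AS.1–AS.3. A stage following the rule of Section 4.1 is admissible and uses at most $2D\lceil1536D^2\ell\rceil$ evaluations.*

**Proof.** Each round of tests uses $2D$ evaluations and leads to a cut or an epoch. This gives the count.

By (4.1), every half-space containing a test point has probability more than $0.24$. In particular the test points lie in $K$. Each region $B$ lies in the epigraph of $f$, so the subtracted term in (2.6) vanishes.

We follow the quantity

$$Q=w\log\left(\frac1{\operatorname{vol}K_0}\int_K\exp(\langle\Xi,z\rangle/w)\,dz\right),$$

which is initially zero. A cut decreases $Q$ by at least $-w\log0.76>w/4$.

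By (4.2), the update of $\Xi$ after an epoch increases $Q$ by at most

$$\langle\zeta,c\rangle+\|\Sigma^{1/2}\zeta\|^2/w.$$

On the other hand, (2.4) gives, over that epoch,

$$\int\langle\xi,z\rangle\,dt\ \ge\ \max_{z'\in B}\langle\zeta,z'\rangle=\langle\zeta,c\rangle+\tfrac18\|\Sigma^{1/2}\zeta\|_\infty\ \ge\ \langle\zeta,c\rangle+\kappa\|\Sigma^{1/2}\zeta\|.$$

The integral thus exceeds the increase in $Q$ by at least $\kappa^2w/4=w/(256D)$. If the last epoch is cut short, we update $\Xi$ for it too, and the excess is nonnegative. Summing over the stage, we find that its balance is at least

$$Q-\langle\Xi,z^*\rangle+\frac{Pw}{256D},\tag{4.3}$$

where $Q$ and $\Xi$ have their final values.

Let $E$ be the intersection of $K_0$ with the epigraph of $f$. Then $z^*\in E\subseteq K$ and $\operatorname{vol}E\ge\frac12\operatorname{vol}K_0$. By (2.4), the function $\langle\Xi,\cdot\rangle$ varies by at most $6GR$ on $K_0$. Put $\delta=\eta/(12GR)$ and restrict the integral defining $Q$ to $z^*+\delta(E-z^*)\subseteq E$. This gives

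$$Q\ge\langle\Xi,z^*\rangle-6GR\delta-wD\log(2/\delta)=\langle\Xi,z^*\rangle-\eta.$$

Hence (4.3) is at least $-\eta+P\eta/(512D^2\ell)$, which proves admissibility. □

## 5 Evaluation complexity

We now restore the weights $\omega_i$. The algorithm is applied to the elements $\omega_if_i$ with tolerances $\omega_i\epsilon_i$.

**Theorem 6** *Assume AS.1–AS.3, and AS.4 for the modelled elements. Let $\epsilon_1,\dots,\epsilon_p>0$ and $\epsilon=\sum_i\omega_i\epsilon_i$. The algorithm stops with a point $\bar x\in X$ such that*

$$F(\bar x)-F_*\le\epsilon.$$

*There is an absolute constant $C$ such that a modelled element is evaluated at most*

$$1+C\beta_i^3\left(\frac{L_iR_i^{\beta_i}}{\epsilon_i}\right)^{2/(3\beta_i-2)}\tag{5.1}$$

*times, and any other element at most*

$$C\,d_i^3\,\ell_i\,\min\left\{\ell_i,\ \log\Bigl(2+\frac{\epsilon}{\omega_i\epsilon_i}\Bigr)\right\},\qquad\ell_i=\log\Bigl(2+\frac{G_iR_i}{\epsilon_i}\Bigr),\tag{5.2}$$

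*times. The number of subproblems solved in step 1 is at most the total number of evaluations.*

**Proof.** Rescaling leaves (5.1) and (5.2) unchanged, so we may take $\omega_i=1$. The tolerances of element $i$ are $2^s\epsilon_i$ for $s=0,1,\dots$, and only those below $2V_i$ give nonterminal stages. Each such stage has finitely many epochs, each begun by an evaluation. Every iteration except the last ends an epoch. Hence the algorithm stops, with the stated bound on the number of subproblems. Lemmas 2, 4 and 5 give the error bound.

For a modelled element, Lemma 4 bounds the number of evaluations by

$$1+72\sum_{s\ge0}\left(\frac{20\beta^\beta LR^\beta}{2^s\epsilon_i}\right)^\gamma=1+\frac{72\,(20\beta^\beta)^\gamma}{1-2^{-\gamma}}\left(\frac{LR^\beta}{\epsilon_i}\right)^\gamma.$$

Since $\gamma\le\beta\gamma\le2$, we have $(20\beta^\beta)^\gamma\le400\beta^2$ and $1-2^{-\gamma}\ge3\gamma/8\ge1/(4\beta)$. This proves (5.1).

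Any other element has $O(\ell_i)$ nonterminal stages, and at most $2+\log_2(\epsilon/\epsilon_i)$ by Lemma 2. Each uses $O(d_i^3\ell_i)$ evaluations by Lemma 5. This proves (5.2). □

For example, one problem may contain elements with Lipschitz Hessians, elements with Lipschitz gradients and nonsmooth elements. They are then evaluated $O(\epsilon_i^{-2/7})$, $O(\epsilon_i^{-1/2})$ and $O(\epsilon_i^{-2})$ times respectively.

We next show that (5.1) cannot be improved. Fix a class of functions for each element. Let $\mathcal E_i(N)$ be the infimal worst-case error of a deterministic method that minimizes a function of the $i$-th class over the ball of radius $R_i$ with at most $N$ evaluations.

**Lemma 7** *Consider the uncoupled problem of minimizing $\sum_i\omega_if_i(y_i)$ subject to $\|y_i\|\le R_i$ for all $i$. A deterministic method that evaluates each $f_i$ at most $N_i$ times has worst-case error at least $\sum_i\omega_i\mathcal E_i(N_i)$.*

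**Proof.** Fix numbers $a_i<\mathcal E_i(N_i)$ and consider the following game for element $i$. A minimizer asks at most $N_i$ queries, and an adversary gives answers consistent with some member of the class. The minimizer then names a point. The adversary wins if some consistent function has error greater than $a_i$ there.

This game has perfect information and bounded length, so one player has a winning strategy. By definition of $\mathcal E_i$, it is the adversary.

Answer the queries of the given method by using these strategies separately for each element. The resulting functions form an instance on which the error exceeds $\sum_i\omega_ia_i$. Now let each $a_i$ increase to $\mathcal E_i(N_i)$. □

For the class $\mathcal C(\beta,H)$, in dimension sufficiently large in terms of $N$, it is known that

$$\mathcal E(N)\ge c_\beta HR^\beta N^{-(3\beta-2)/2},\qquad c_\beta>0.\tag{5.3}$$

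See [12, 21] for $\beta\in[1,2]$, and [1] for integers $\beta\ge3$.

**Corollary 8** *Let $f_i\in\mathcal C(\beta_i,H_i)$, where each $\beta_i$ lies in $[1,2]$ or is an integer. Let $N_i\ge2$ be evaluation budgets, and let each $d_i$ be sufficiently large in terms of $N_i$. Over problems (2.1) satisfying AS.1 and AS.2, the optimal worst-case error of deterministic methods respecting these budgets is*

$$\Theta\left(\sum_{i=1}^p\frac{\omega_iH_iR_i^{\beta_i}}{N_i^{(3\beta_i-2)/2}}\right).$$

*The implied constants depend only on the set of exponents $\beta_i$, and not on $p$.*

**Proof.** For the upper bound, choose $\epsilon_i$ so that (5.1) equals $N_i$. The lower bound follows from Lemma 7 and (5.3). □

For these classes, therefore, arbitrary convex coupling costs at most a constant factor over no coupling at all.

## 6 Extensions

### 6.1 Separate trust regions for the constraints

Consider minimizing $\phi_0$ on $X$ subject to $\phi_l\le0$ for $l=1,\dots,m$, where every $\phi_l$ has the form (2.1) and satisfies our assumptions. Suppose that Lagrange multipliers $\pi_l^*$ exist and that positive bounds $\pi_l\ge2\pi_l^*$ are known. The function

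$$F=\phi_0+\sum_l\pi_l[\phi_l]_+$$

again has the form (2.1). If $\phi_*$ is the constrained optimal value, then $\phi_0\ge\phi_*-\sum_l\pi_l^*[\phi_l]_+$ on $X$. Hence $F_*=\phi_*$, and Theorem 6 gives

$$\phi_0(\bar x)-\phi_*\le\epsilon,\qquad\sum_l\pi_l[\phi_l(\bar x)]_+\le2\epsilon.$$

Each element of the objective and of each constraint is evaluated at its own rate.

### 6.2 Group partial separability and deeper compositions

Known convex, nondecreasing and Lipschitz group functions can be included in $\Phi$. Group functions available only through evaluations can be treated too, to any depth. Suppose that

$$u_i(x)=f_i\bigl(U_i(x,u_1(x),\dots,u_{i-1}(x))\bigr)\qquad(i=1,\dots,p),$$

with $U_i$ affine, and that we wish to minimize $u_p$ on $X$. Let $T$ be a known box containing $u(x)$ for all $x\in X$. Assume that, on $X\times T$, $f_i(U_i(x,\tilde u))$ is nondecreasing and $C_{ij}$-Lipschitz in $\tilde u_j$ for each $j<i$. Put $\omega_p=1$ and $\omega_j=\sum_{i>j}\omega_iC_{ij}$, and discard elements of weight zero.

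**Corollary 9** *In this setting, assume that AS.1, AS.3 and, for the modelled elements, AS.4 hold with $X\times T$ in place of $X$. Then one can find $\bar x\in X$ with*

$$u_p(\bar x)-\min_Xu_p\le\sum_i\omega_i\epsilon_i$$

*within the evaluation bounds of Theorem 6.*

**Proof.** Put $r_i=[f_i(U_i(x,\tilde u))-\tilde u_i]_+$, and apply Theorem 6 to

$$F(x,\tilde u)=\tilde u_p+\sum_i\omega_ir_i.$$

The numbers $\delta_i=[u_i(x)-\tilde u_i]_+$ satisfy $\delta_i\le r_i+\sum_{j<i}C_{ij}\delta_j$. Multiplying by $\omega_i$ and summing gives $\delta_p\le\sum_i\omega_ir_i$. Thus $u_p(x)\le F(x,\tilde u)$, with equality at $\tilde u=u(x)$. □

### 6.3 Elements trusted on a given radius

Suppose that an element is $G$-Lipschitz, and that each evaluation provides a convex, continuously differentiable, $G$-Lipschitz model that is exact within distance $\varrho\le R$. Then AS.4 holds for every $\beta\ge1$ with $L=2G\varrho^{1-\beta}$. Since $\beta\gamma=\frac23(1+\gamma)$,

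$$(LR^\beta/\epsilon_i)^\gamma\le(R/\varrho)^{2/3}(2GR/\epsilon_i)^\gamma.$$

Choosing $\beta=\max\{1,\log(2GR/\epsilon_i)\}$ in (5.1) gives $O\bigl((R/\varrho)^{2/3}\beta^3\bigr)$ evaluations. The exponent $2/3$ obtained in [5] for a single function thus holds for each element with its own radius.

## 7 Conclusions

For convex problems, the principle behind structured trust regions holds in a sharp form. Each element can be evaluated at a rate determined only by its own regularity and tolerance, and the errors add. This remains true under convex monotone compositions and convex constraints.

Some limitations remain. The bound (5.2) exceeds the complexity of a single $d$-dimensional element by a factor of order $d^2$ and at most one logarithm, and we do not claim that it is optimal. The algorithm needs the constants in AS.1–AS.4, whereas practical trust region methods estimate such quantities as they run. Finally, we have counted evaluations only, and have assumed that the subproblems, the ends of epochs and the moments in Section 4 are computed exactly.
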